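# Sharp and dimension-free rates for polynomial dual relaxations of manifold-valued problems with geodesic couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how fast polynomial dual variables of degree $n$ close the duality gap of the local marginal polytope relaxation with geodesic couplings. On the sphere $\mathcal S^m$, Kenis, Laude and Patrinos bounded this gap by $2C_m/n$ per edge. We prove the rate $1/n$ on every compact connected submanifold and improve it to $1/n^2$ for semiconcave unary terms. For polynomial unary terms on a nonsingular algebraic manifold, the finite semidefinite program itself attains the rate $1/n^2$. On $\mathcal S^m$ we give matching lower bounds in both $m$ and $n$. Finally, for the radial unary terms used in denoising, we remove the dimension altogether: on every graph and every sphere the gap per edge is at most $Cn^{-1/10}$ with an absolute constant $C$.

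## 1 Introduction

### 1.1 Motivation

We study convex relaxations of the problem

$$\min_{x\in\Omega^{\mathcal V}}\Big\{F(x)=\sum_{u\in\mathcal V}f_u(x_u)+\sum_{(u,v)\in\mathcal E}d(x_u,x_v)\Big\}.\tag{P}$$

Here $(\mathcal V,\mathcal E)$ is a finite directed graph, $\Omega$ is a compact manifold with geodesic distance $d$, and the $f_u:\Omega\to\mathbb R$ are lower semicontinuous (lsc). The standard example is total variation denoising of an image whose pixels are phases, directions or rotations.

Kenis, Laude and Patrinos [1] (see also [2]) approximate the local marginal polytope relaxation of (P) by restricting its Kantorovich potentials to polynomials of degree $n$. Let $G_n$ be the resulting duality gap. Their main theorem [1, Theorem 3.5] states that

$$G_n\le 2C_m|\mathcal E|/n\qquad\text{if }\Omega=\mathcal S^m.\tag{1.1}$$

To our knowledge this is still the best bound for the hierarchy. It has four limitations:

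- The proof relies on the rotations of the sphere.
- The bound does not improve for smooth data.
- The constant depends on the dimension.
- It does not cover the semidefinite program (SDP) that is solved in practice, for which [1] gives no rate.

We address all four.

### 1.2 Related work

**Markov random fields.** Polynomial dual variables for continuous graphical models were studied by Fix and Agarwal [3]. Bauermeister et al. [4] analyzed Lipschitz-constrained piecewise polynomial multipliers on an interval. The bounds in [1, 3, 4] come from approximating an optimal multiplier uniformly, and general Lipschitz functions on the sphere cannot be approximated faster than $1/n$.

**Polynomial optimization.** Building sum-of-squares (SOS) certificates from a polynomial kernel is the method of Fang and Fawzi [5] on the sphere and of Slot [6] on the ball. For a fixed polynomial and regular constraints, the optimal SOS rate $n^{-4}$ was recently announced in [7]. That result does not apply here, because the polynomials to be certified have growing degree. In fact, Theorem 3.9 rules out a quartic rate in our setting. A general way of combining approximation with effective Positivstellensätze is developed in [8]. The sparse rates of [9] require polynomial couplings and the running intersection property.

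**Approximation on manifolds.** Positive polynomial kernels on spheres go back to Newman and Shapiro [10]. Transplanting kernels from spheres to balls is classical [11]. Borda and Cuenin [12] prove smoothing inequalities for transport distances on manifolds in terms of Laplace eigenfunctions. Our dimension-free bound borrows two known devices: the energy increment argument of regularity lemmas [13], and the Hermite expansion of Gaussian convolutions used in moment matching [14].

### 1.3 Summary and contributions

In Section 2 we recall the relaxation and its duals.

In Section 3 we bound $G_n$. Theorem 3.2 contains (1.1), extends it to all compact connected submanifolds, and squares the rate for semiconcave data. Theorem 3.5 gives a bound independent of the dimension. Theorem 3.9 gives lower bounds.

In Section 4 we prove the quadratic rate for the SDP.

The table lists the upper bounds, with $\theta=m/(m+n)$ and $C$ an absolute constant.

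| State space | Unary terms | Gap | Sharpness |
|---|---|---|---|
| any manifold | lsc | $C_\Omega\lvert\mathcal E\rvert/n$ | in $n$ |
| any manifold | 1-semiconcave | $C_\Omega\lvert\mathcal V\rvert/n^2$ | in $n$ |
| algebraic manifold (SDP) | degree $k$, bounded by 1 | $C_{\Omega,k}\lvert\mathcal V\rvert/n^2$ | in $n$ |
| $\mathcal S^m$ | lsc | $C\lvert\mathcal E\rvert\theta$ | in $m$ and $n$ |
| $\mathcal S^m$ | 1-semiconcave | $C\lvert\mathcal V\rvert\theta^2$ | in $m$ and $n$ |
| $\mathcal S^m$ | radial, lsc | $C\lvert\mathcal E\rvert n^{-1/10}$ | not claimed |

### 1.4 Notation

Throughout, $\Omega\subset\mathbb R^M$ is a compact connected $C^\infty$ submanifold without boundary, of dimension $m\ge1$ and geodesic diameter $\Delta$. The orthogonal projection onto its tangent space at $x$ is $\Pi(x)$. We write $\operatorname{Lip}$ for the 1-Lipschitz functions on $(\Omega,d)$, $\mathcal P(\Omega)$ for the Borel probability measures, and $\mathbb R_n[x]$ for the polynomials of degree at most $n$. Also $\langle\mu,f\rangle=\int f\,\mathrm d\mu$, and $\deg u$ is the degree of the vertex $u$.

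A *Markov operator* has the form $Th(x)=\int h\,\mathrm d\tau_x$ with probability measures $\tau_x$. On unit spheres $|x-y|\le d(x,y)\le\frac\pi2|x-y|$. A map between unit spheres is nonexpansive for the Euclidean distance if and only if it is nonexpansive for $d$.

## 2 The relaxation and its polynomial duals

Let $\operatorname{OT}_d$ be the optimal transport cost for $d$. The local marginal polytope relaxation is

$$\min_{\mu\in\mathcal P(\Omega)^{\mathcal V}}\ \sum_u\langle\mu_u,f_u\rangle+\sum_{(u,v)\in\mathcal E}\operatorname{OT}_d(\mu_u,\mu_v).\tag{R-P}$$

We identify problems with their optimal values. One has (R-P) $\le$ (P), with equality on trees [1, Theorem 2.1]. Thus on trees all our bounds also hold relative to (P).

For a family $\varphi=(\varphi_e)_{e\in\mathcal E}$ put

$$\operatorname{Div}_u\varphi=\sum_{v:(v,u)\in\mathcal E}\varphi_{(v,u)}-\sum_{v:(u,v)\in\mathcal E}\varphi_{(u,v)},\qquad \mathcal D(\varphi)=\sum_u\min_\Omega\,(f_u-\operatorname{Div}_u\varphi).$$

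By [1, Corollary 2.5], $\mathcal D$ attains its maximum on $\operatorname{Lip}^{\mathcal E}$, and this maximum equals (R-P). We fix a maximizer $\varphi^*$ and numbers $\zeta_u$ such that

$$f_u-\operatorname{Div}_u\varphi^*\ge\zeta_u\ \text{ on }\Omega,\qquad\sum_u\zeta_u=\text{(R-P)}.\tag{2.1}$$

The hierarchy of [1] is

$$\sup\{\mathcal D(\varphi):\varphi_e\in\operatorname{Lip}\cap\,\mathbb R_n[x]\text{ for all }e\},\tag{mR-D$^n$}$$

and $G_n=\text{(R-P)}-(\text{mR-D}^n)\ge0$.

Let $W_n(\mu,\nu)=\sup\{\langle\mu-\nu,q\rangle:q\in\operatorname{Lip}\cap\,\mathbb R_n[x]\}$. The Lagrangian $\sum_u\langle\mu_u,f_u-\operatorname{Div}_u\varphi\rangle$ is affine and lsc in $\mu$ on a compact convex set, and affine and continuous in $\varphi$. Sion's minimax theorem therefore gives

$$(\text{mR-D}^n)=\min_{\mu\in\mathcal P(\Omega)^{\mathcal V}}\ \sum_u\langle\mu_u,f_u\rangle+\sum_{(u,v)\in\mathcal E}W_n(\mu_u,\mu_v).\tag{2.2}$$

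## 3 Convergence of the polynomial dual approximation

### 3.1 Compact manifolds

**Definition 3.1 (semiconcavity).** A function $f$ is *$\Lambda$-semiconcave* if at each $x\in\Omega$ there is a tangent vector $w$ with $|w|\le\Lambda$ and

$$f(y)\le f(x)+\langle w,y-x\rangle+\tfrac\Lambda2|y-x|^2\qquad\text{for all }y\in\Omega.$$

We write $\Lambda_u$ for such a constant for $f_u$, and set $\Lambda_u=\infty$ if there is none.

Every $C^2$ function is semiconcave, and the constant is preserved under finite minima. In particular, polynomials and truncated quadratics are covered.

**Theorem 3.2.** There is a constant $C_\Omega$ such that for every graph, all lsc unary terms and all $n\ge1$,

$$G_n\le C_\Omega\sum_{u\in\mathcal V}\min\Big\{\frac{\deg u}{n},\frac{\Lambda_u}{n^2}\Big\}.$$

If $\Omega=\mathcal S^m$ and $\theta=m/(m+n)$, then with an absolute constant $C$,

$$G_n\le C\sum_{u\in\mathcal V}\min\{\theta\deg u,\ \theta^2\Lambda_u\}.$$

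We need two lemmas. The first smooths the whole inequality (2.1), so that the error can be charged to $f_u$ instead of the multipliers.

**Lemma 3.3.** Let $T$ be a Markov operator on $\Omega$ and $\varepsilon>0$. Assume that

1. for $\varphi\in\operatorname{Lip}$, the function $T\varphi$ lies in $\mathbb R_n[x]$ and is $(1+\varepsilon^2)$-Lipschitz on $\Omega$;
2. $\int d(x,y)^2\,\mathrm d\tau_x(y)\le\varepsilon^2$ and $|\Pi(x)\int(y-x)\,\mathrm d\tau_x(y)|\le\varepsilon^2$ for all $x\in\Omega$.

Then $G_n\le(2+\Delta)^2\sum_u\min\{\varepsilon\deg u,\varepsilon^2\Lambda_u\}$.

*Proof.* Fix $o\in\Omega$. After subtracting constants we may assume $f_u(o)=0$ and $\varphi^*_e(o)=0$, so that $\zeta_u\le0$. Put $\eta=\varepsilon^2$ and $\psi_e=T\varphi_e^*/(1+\eta)$. Then $\psi$ is feasible for $(\text{mR-D}^n)$, and

$$\|\psi_e-\varphi_e^*\|_\infty\le\varepsilon+\tfrac{\eta}{1+\eta}\Delta\le(1+\Delta)\varepsilon.$$

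Hence $f_u-\operatorname{Div}_u\psi\ge\zeta_u-(1+\Delta)\varepsilon\deg u$.

If $\Lambda_u<\infty$, we also use the identity

$$(1+\eta)(f_u-\operatorname{Div}_u\psi-\zeta_u)=T(f_u-\operatorname{Div}_u\varphi^*-\zeta_u)+(f_u-Tf_u)+\eta f_u-\eta\zeta_u.\tag{3.1}$$

The first and last terms on the right are nonnegative. Integrating the inequality of Definition 3.1 gives $Tf_u-f_u\le\frac32\eta\Lambda_u$. Taking $y=o$ in it gives $f_u\ge-\Lambda_u(\Delta+\Delta^2/2)$. Thus $f_u-\operatorname{Div}_u\psi\ge\zeta_u-(2+\Delta)^2\eta\Lambda_u$. Take the better bound at each vertex and sum. ∎

A general manifold has no isometries with which to verify condition 1. We replace them by two positive operators on an ambient ball that are intertwined by the gradient.

**Lemma 3.4.** Let $B\subset\mathbb R^M$ be a closed ball centered at $0$. For each $n\ge1$ there are $\lambda\in(0,1]$ and Markov operators $K,K'$ on $B$, with absolutely continuous transition measures and ranges in $\mathbb R_n[x]$, such that

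1. $\nabla Kh=\lambda K'\nabla h$ for every Lipschitz function $h$;
2. $\sup_B|Lg-g|\le C_gn^{-2}$ for $L\in\{K,K'\}$ and $g\in C^\infty(\mathbb R^M)$, with $C_g$ independent of $n$.

The construction is given in Appendix B.

*Proof of Theorem 3.2. General manifolds.* Choose $B$ with $\Omega$ in its interior. Let $\operatorname{pr}$ be the smooth nearest-point projection on a tubular neighborhood $U$ of $\Omega$. Let $\chi\in C_c^\infty(U)$ take values in $[0,1]$ and equal 1 on an open set $U_0\supset\Omega$. With $o\in\Omega$ fixed, define

$$\operatorname{Ext}h=\chi\cdot(h\circ\operatorname{pr})+(1-\chi)h(o),\qquad T=K\operatorname{Ext}.$$

Restricted to $\Omega$, $T$ is a Markov operator with range in $\mathbb R_n[x]$.

Let $\varphi\in\operatorname{Lip}$ and $w=\nabla\operatorname{Ext}\varphi$. Almost everywhere $|w|\le C_0$, where $C_0$ does not depend on $\varphi$. Almost everywhere on $U_0$ we also have $|\langle w,v\rangle|\le|(D\operatorname{pr})v|$ for all $v\in\mathbb R^M$.

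Choose $\chi_0\in C_c^\infty(U_0)$ with values in $[0,1]$ and $\chi_0=1$ on $\Omega$, and set

$$Q=\chi_0\big((D\operatorname{pr})^{\mathsf T}D\operatorname{pr}+I-\Pi\circ\operatorname{pr}\big)+(1-\chi_0)C_0^2I.$$

This matrix field is smooth and independent of $\varphi$. Since $D\operatorname{pr}=\Pi$ on $\Omega$,

$$ww^{\mathsf T}\preceq Q\ \text{ a.e.},\qquad Q=I\ \text{ on }\Omega.\tag{3.2}$$

For $x\in\Omega$ and $|v|=1$, Lemma 3.4 and Jensen's inequality give

$$\langle\nabla T\varphi(x),v\rangle^2=\lambda^2\big(K'\langle w,v\rangle\big)(x)^2\le v^{\mathsf T}(K'Q)(x)v\le1+O(n^{-2}).$$

Next apply Lemma 3.4(2) to the extensions of the coordinate functions and of $|\cdot|^2$. This shows that $\int(y-x)\,\mathrm d\tau_x$ and $\int|y-x|^2\,\mathrm d\tau_x$ are $O(n^{-2})$, uniformly on $\Omega$. The geodesic and Euclidean distances are comparable on $\Omega$, so Lemma 3.3 applies with $\varepsilon=O(1/n)$.

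*Spheres.* Let $\sigma$ be the uniform probability measure. As in [10], take $\mathrm d\tau_x(y)=q(\langle x,y\rangle)^2\,\mathrm d\sigma(y)$, where $q$ has degree at most $n/2$ and is normalized so that $\tau_x$ has mass one.

Any $x$ can be sent to any $x'$ by a plane rotation that moves no point farther than $d(x,x')$. Since $T$ commutes with rotations, it preserves $\operatorname{Lip}$; this is the argument of [1, Theorem 3.7]. By symmetry $\int y\,\mathrm d\tau_x=\beta x$ for some $\beta$. So the tangential drift vanishes, and $\int d(x,y)^2\,\mathrm d\tau_x\le\frac{\pi^2}2(1-\beta)$. By Lemma 3.3 it remains to achieve $1-\beta\le C\theta^2$.

If $n<4m$, take $q=1$. Otherwise let $r=\lfloor n/4\rfloor\ge m$. The orthonormal Gegenbauer polynomials for the law of $\langle x,y\rangle$ satisfy $tp_j=b_{j+1}p_{j+1}+b_jp_{j-1}$, where $b_j>0$ and

$$4b_j^2=1-\frac{(m-1)(m-3)}{(2j+m-1)(2j+m-3)}\qquad(j\ge2).$$

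Hence $2b_j\ge1-m^2/(4r^2)$ for $j>r$. Take $q=\sum_{j=1}^rc_jp_{r+j}$, where $c$ is the unit vector proportional to $(\sin\frac{\pi j}{r+1})_j$. Then

$$\beta=2\sum_{j=1}^{r-1}b_{r+j+1}c_jc_{j+1}\ge\Big(1-\frac{m^2}{4r^2}\Big)\cos\frac\pi{r+1}\ge1-\frac{6m^2}{r^2}.\qquad∎$$

### 3.2 Radial unary terms in arbitrary dimension

For general data on $\mathcal S^m$, the degree must be of order $m$ before the gap becomes small (Theorem 3.9). In denoising, however, each $f_u$ depends only on the distance to one observation. More generally, we call $f_u$ *$N$-radial* if

$$f_u(x)=\min_{y\in Y_u}\rho_{u,y}(\langle x,y\rangle),\qquad Y_u\subset\mathcal S^m,\quad1\le|Y_u|\le N,$$

with arbitrary lsc profiles $\rho_{u,y}:[-1,1]\to\mathbb R$. The observations at different vertices may span all of $\mathbb R^{m+1}$.

**Theorem 3.5.** There is an absolute constant $C$ such that for all $m,n,N\ge1$, every graph and all $N$-radial unary terms on $\mathcal S^m$,

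$$G_n\le C\,|\mathcal E|\Big(\frac{\log 2N}{n}\Big)^{1/10}.$$

The proof compresses the label at each vertex with a finite dictionary. Lipschitz functions of a compressed label turn out to be close to Lipschitz polynomials of low degree. The dictionaries can also be chosen so that neighboring compressions almost agree.

Fix $\varepsilon\in(0,1]$ and identify $x\in\mathbb R^{m+1}$ with $(x,0)\in\mathbb R^{m+2}$. For a finite nonempty set $A\subset\mathcal S^m$, let $\mathcal C_A\subset\mathbb R^{m+2}$ be the convex cone generated by the vectors $(\pm a,\varepsilon)$, $a\in A$. Let $p_A$ be the projection onto $\mathcal C_A$, so that

$$\langle x-p_A(x),p_A(x)\rangle=0,\qquad\langle x-p_A(x),p\rangle\le0\quad(p\in\mathcal C_A).\tag{3.3}$$

With $r_A(x)=|x-p_A(x)|$, define the compression

$$\Phi_A:\mathcal S^m\to\mathcal S^{m+2},\qquad\Phi_A(x)=(p_A(x),r_A(x)).$$

**Lemma 3.6.** The map $\Phi_A$ is nonexpansive, and $|\Phi_A(a)-(a,0,0)|\le\sqrt2\,\varepsilon$ for $a\in\pm A$. If $A\subset A'$, then $|\Phi_A-\Phi_{A'}|^2\le2(r_A^2-r_{A'}^2)$.

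*Proof.* Let $p,p'$ be the projections of $x,x'$. Firm nonexpansiveness gives $|p-p'|^2+|(x-p)-(x'-p')|^2\le|x-x'|^2$, which implies the first claim. The second holds because $r_A(a)\le\varepsilon$. For the third, $p_A\in\mathcal C_{A'}$ implies $|p_A-p_{A'}|^2\le r_A^2-r_{A'}^2$, and $|r_A-r_{A'}|\le|p_A-p_{A'}|$. ∎

**Lemma 3.7.** Let $\psi$ be 1-Lipschitz on $\mathcal S^{m+2}$ and let $n\ge350\,\varepsilon^{-8}\log(2|A|/\varepsilon^2)$. Then there is a polynomial $q\in\mathbb R_n[x]$, 1-Lipschitz on $\mathcal S^m$, with $\|q-\psi\circ\Phi_A\|_\infty\le C\varepsilon$. The constant $C$ is absolute.

*Proof.* We may assume $|\psi|\le\pi$. Write $\Phi=\Phi_A$ and set

$$Z=\Big\{z=\sum_{a\in A}c_aa:\ |z|\le1,\ \sum_a|c_a|\le4\varepsilon^{-2}\Big\},\qquad\alpha_z(x)=\arccos\langle x,z\rangle.$$

Each $\alpha_z$ is 1-Lipschitz on $\mathcal S^m$, being the distance from $(x,0)$ to $(z,\sqrt{1-|z|^2})$.

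*Step 1: the functions $\alpha_z$ detect compressed distances.* We claim that

$$d(\Phi x,\Phi x')\le\varepsilon+\sup_{z\in Z}|\alpha_z(x)-\alpha_z(x')|.\tag{3.4}$$

Write $X=\Phi x=(p,r)$ and $X'=\Phi x'=(p',r')$, and assume $d(X,X')>\varepsilon$. Nonzero elements of $\mathcal C_A$ have positive last coordinate, so $r,r'>0$.

Each of $X,X'$ has distance at least $\sin\varepsilon\ge\varepsilon/2$ from the ray through the other. Therefore $\nu=|r'X-rX'|\ge\frac\varepsilon2\max\{r,r'\}$, and

$$w=(r'X-rX')/\nu=(\beta p-\beta'p',0)\qquad\text{with }0<\beta,\beta'\le2/\varepsilon.$$

The point $X$ is a positive combination of the linearly independent unit vectors $w$ and $X'$. Hence $d(X,X')=d(w,X')-d(w,X)$.

Let $z$ be the $\mathbb R^{m+1}$-component of $w$. The last coordinates of $p$ and $p'$ are at most 1, so each is a combination of the generators with total weight at most $1/\varepsilon$. Thus $z\in Z$. By (3.3),

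$$\langle x,z\rangle\ge\beta|p|^2-\beta'\langle p,p'\rangle=\langle X,w\rangle,\qquad\langle x',z\rangle\le\beta\langle p,p'\rangle-\beta'|p'|^2=\langle X',w\rangle.$$

So $\alpha_z(x')-\alpha_z(x)\ge d(X,X')$, which proves (3.4).

*Step 2: an extension that tolerates noise.* Let $[t]$ be the point of $[-1,1]$ nearest to $t$. For $y\in\mathbb R^{m+1}$ define, in the manner of McShane's extension,

$$\tilde\alpha_z(y)=\arccos\frac{[\langle y,z\rangle]}{1+\varepsilon^2},\qquad H(y)=\inf_{x'\in\mathcal S^m}\Big\{\psi(\Phi x')+\sup_{z\in Z}|\tilde\alpha_z(y)-\alpha_z(x')|\Big\}.$$

Then $|H|\le2\pi$. The functions $\tilde\alpha_z$, and hence $H$, are $\varepsilon^{-1}$-Lipschitz on $\mathbb R^{m+1}$.

Call $g\in\mathbb R^{m+1}$ *good* if $|\langle g,a\rangle|\le\varepsilon^4/4$ for all $a\in A$. For good $g$ and $z\in Z$, the number $\gamma=\langle g,z\rangle$ satisfies $|\gamma|\le\varepsilon^2$. This has two consequences.

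First, $|\arccos s-\arccos t|\le\pi\sqrt{|s-t|/2}$ gives $|\tilde\alpha_z(x+g)-\alpha_z(x)|\le\pi\varepsilon$ on $\mathcal S^m$. Using $x'=x$ for the upper bound and (3.4) for the lower bound, we get

$$|H(x+g)-\psi(\Phi x)|\le(1+\pi)\varepsilon.$$

Second, $(1+\varepsilon^2)^2-(\cos\vartheta+\gamma)^2\ge\sin^2\vartheta$. Differentiation then shows that $\vartheta\mapsto\arccos\frac{[\cos\vartheta+\gamma]}{1+\varepsilon^2}$ is 1-Lipschitz. Composing with $\alpha_z$, we see that $\tilde\alpha_z(\cdot+g)$ is 1-Lipschitz on $\mathcal S^m$. Hence so is $H(\cdot+g)$.

*Step 3: Gaussian smoothing.* Let $\xi$ be a standard Gaussian vector, and put

$$s=32\,\varepsilon^{-8}\log(2|A|/\varepsilon^2),\qquad h(x)=\mathbb E\,H(x+\xi/\sqrt s).$$

The vector $\xi/\sqrt s$ fails to be good with probability at most $2|A|e^{-s\varepsilon^8/32}=\varepsilon^2$. By Step 2, $h$ is $(1+\varepsilon)$-Lipschitz on $\mathcal S^m$ and within $C\varepsilon$ of $\psi\circ\Phi$.

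Shifting the Gaussian density and using the generating function of the Hermite polynomials, we obtain for $|x|=1$

$$h(x)=\mathbb E\big[H(\xi/\sqrt s)\,e^{\sqrt s\langle x,\xi\rangle-s/2}\big]=\sum_{k\ge0}h_k(x),\qquad h_k(x)=\frac{s^{k/2}}{k!}\,\mathbb E\big[H(\xi/\sqrt s)\operatorname{He}_k(\langle x,\xi\rangle)\big].$$

Here $h_k\in\mathbb R_k[x]$. Since $\mathbb E\operatorname{He}_k(\langle x,\xi\rangle)^2=k!$ and $n\ge4es$, for $k>n$ we have

$$\sup_{\mathcal S^m}|h_k|\le2\pi s^{k/2}/\sqrt{k!}\le2\pi(es/k)^{k/2}\le2\pi2^{-k}.$$

By Bernstein's inequality on great circles, $h_k$ is $2\pi k2^{-k}$-Lipschitz. As $n\ge1/\varepsilon$, the polynomial $\sum_{k\le n}h_k$ is $(1+C\varepsilon)$-Lipschitz and within $C\varepsilon$ of $\psi\circ\Phi$. Dividing it by $1+C\varepsilon$ gives $q$. ∎

**Lemma 3.8.** Let $\mu\in\mathcal P(\mathcal S^m)^{\mathcal V}$ and $k=\lceil\varepsilon^{-2}\rceil$. There are sets $A_u\supset Y_u$ such that the unions $A_e=A_u\cup A_v$, $e=(u,v)$, satisfy $|A_e|\le2^kN$ and

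$$\sum_{e\in\mathcal E}\sum_{u\in e}\int d(\Phi_{A_u},\Phi_{A_e})\,\mathrm d\mu_u\le2\pi\varepsilon|\mathcal E|.$$

*Proof.* Put

$$V_u(j)=\inf\{\langle\mu_u,r_A^2\rangle:Y_u\subset A\subset\mathcal S^m,\ |A|\le2^jN\}.$$

This is nonincreasing in $j$ and lies in $[0,1]$. By telescoping, some $j\in\{0,\dots,k-1\}$ satisfies

$$\sum_u\deg u\,\big(V_u(j)-V_u(j+1)\big)\le2\varepsilon^2|\mathcal E|.$$

Choose $A_u$ attaining $V_u(j)$ up to $\varepsilon^2$. Each $A_e$ is admissible at level $j+1$ for both endpoints of $e$. Lemma 3.6 therefore gives

$$\sum_e\sum_{u\in e}\int|\Phi_{A_u}-\Phi_{A_e}|^2\,\mathrm d\mu_u\le8\varepsilon^2|\mathcal E|.$$

The claim follows from the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 3.5.* Set $\varepsilon=(1750\log(2N)/n)^{1/10}$. If $\varepsilon>1$ or $m\le\varepsilon^{-2}$, Theorem 3.2 already gives $G_n\le C\varepsilon|\mathcal E|$. Assume that neither holds.

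Let $\mu$ be a minimizer in (2.2), and take $A_u$ from Lemma 3.8. Let $y_u(x)\in Y_u$ be a Borel choice of a point attaining the minimum that defines $f_u(x)$.

To return from $\mathcal S^{m+2}$ to $\mathcal S^m$, we fold the two extra coordinates into one direction $b$. For uniformly random $b\in\mathcal S^m$ we have $\mathbb E|\langle y,b\rangle|\le(m+1)^{-1/2}\le\varepsilon$. So we can fix $b$ with

$$\sum_u\deg u\int|\langle y_u(x),b\rangle|\,\mathrm d\mu_u(x)\le2\varepsilon|\mathcal E|.$$

For $(z,t)\in\mathcal S^{m+2}$ with $t\in\mathbb R^2$, put

$$\Theta(z,t)=z-\langle z,b\rangle b+\sqrt{\langle z,b\rangle^2+|t|^2}\;b\in\mathcal S^m.$$

This map is nonexpansive, and $|\Theta(y,0)-y|\le2|\langle y,b\rangle|$. Let $\Psi_u=\Theta\circ\Phi_{A_u}$.

Fix $u$ and $x$, and write $y=y_u(x)$ and $\eta=\pi(\varepsilon+|\langle y,b\rangle|)$. The nonexpansive map $\Psi_u$ moves each of $\pm y$ by at most $\eta$, so $d(\Psi_ux,\pm y)\le d(x,\pm y)+\eta$. Since $d(\cdot,-y)=\pi-d(\cdot,y)$, it follows that $|d(\Psi_ux,y)-d(x,y)|\le\eta$.

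Hence some $x'$ within distance $\eta$ of $\Psi_ux$ has $\langle x',y\rangle=\langle x,y\rangle$, and thus $f_u(x')\le f_u(x)$. Evaluating (2.1) at $x'$ gives

$$\zeta_u\le f_u(x)-\operatorname{Div}_u\varphi^*(\Psi_ux)+\eta\deg u.$$

Integrate against $\mu_u$, sum over $u$, and use Lemma 3.8 to replace $\Phi_{A_u}$ by $\Phi_{A_e}$ on each edge. This yields

$$\text{(R-P)}\le\sum_u\langle\mu_u,f_u\rangle+\sum_{e=(u,v)}\langle\mu_u-\mu_v,\ \varphi_e^*\circ\Theta\circ\Phi_{A_e}\rangle+6\pi\varepsilon|\mathcal E|.$$

We have $\log(2|A_e|/\varepsilon^2)\le5\varepsilon^{-2}\log2N$, so Lemma 3.7 applies to $\psi=\varphi_e^*\circ\Theta$. Each edge term is therefore at most $W_n(\mu_u,\mu_v)+C\varepsilon$. By (2.2), $G_n\le C\varepsilon|\mathcal E|$. ∎

### 3.3 Lower bounds

**Theorem 3.9.** Let $\Omega=\mathcal S^m$ and $\theta=m/(m+n)$.

1. For all $m,n\ge1$, a single edge admits 1-Lipschitz unary terms with $G_n\ge\theta/e$, and 1-semiconcave unary terms with $G_n\ge\theta^2/40$. For $m=n$ they can be chosen $4^n$-radial.
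2. For every $m$ there is a fixed instance on a path with five vertices and affine unary terms such that $G_n\ge c/n^2$ for all $n\ge1$. The constant $c>0$ is absolute.

The instances are constructed in Appendix A. Part 1 shows that the spherical bounds in Theorem 3.2 are sharp up to absolute constants. It also shows that a degree of order $\log N$ is necessary in Theorem 3.5.

**Remark 3.10 (quadratic data terms).** On a sphere, an affine function equals $a|x-y|^2$ up to a constant. So part 2 concerns the weighted Rudin–Osher–Fatemi model, and no further smoothness of the data improves the exponent 2.

## 4 Convergence of the semidefinite program

In this section $\Omega$ is the zero set of polynomials $h_1,\dots,h_l$ whose Jacobian has rank $M-m$ on $\Omega$. Examples include spheres, tori, ellipsoids and $\mathcal{SO}(3)$.

Let $J(x)$ be a polynomial $M\times p$ matrix such that, for $x\in\Omega$, $J(x)J(x)^{\mathsf T}$ is an orthogonal projection whose range contains the tangent space. The choice in [1, Section 4.2] is $JJ^{\mathsf T}=\Pi$, and $J=I$ is always available.

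Write $\Sigma_n(X)$ for the functions on $X$ that are sums of squares of polynomials of degree at most $n$. The SDP is

$$\begin{aligned}\sup_{\varphi_e\in\mathbb R_n[x],\ z_u\in\mathbb R}\quad&\sum_uz_u\\ \text{subject to}\quad&f_u-\operatorname{Div}_u\varphi-z_u\in\Sigma_n(\Omega),\\&1-\langle J(x)\xi,\nabla\varphi_e(x)\rangle\in\Sigma_n(\Omega\times\mathcal S^{p-1}).\end{aligned}\tag{SDP$^n$}$$

The second constraint implies $\varphi_e\in\operatorname{Lip}$, so $(\text{SDP}^n)\le(\text{mR-D}^n)$.

**Theorem 4.1.** For each $k$ there are constants $C$ and $n_0$, depending only on $\Omega$, $J$ and $k$, such that for every graph, all $f_u\in\mathbb R_k[x]$ and all $n\ge n_0$,

$$0\le\text{(R-P)}-(\text{SDP}^n)\le\frac{C}{n^2}\sum_{u\in\mathcal V}\max_\Omega|f_u|.$$

By Theorem 3.9(2) the exponent is optimal.

We use $B,K,K',T$ and $Q$ from the first part of the proof of Theorem 3.2. Call a polynomial *certified* if, for $x\in\Omega$, it equals a sum of squares of polynomials of degree $O(n)$. We also use Schmüdgen's theorem [15]: a polynomial that is strictly positive on a compact real algebraic set agrees there with a sum of squares.

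**Lemma 4.2.** Let $L\in\{K,K'\}$.

1. If $H$ is a bounded measurable matrix field on $B$ with $H\succeq0$ a.e., then the polynomial $v^{\mathsf T}(LH)(x)v$ in $(x,v)$ is certified.
2. If a fixed $g\in C^\infty(\mathbb R^M)$ agrees on $\Omega$ with a polynomial $g_0$, then $C_gn^{-2}\pm(Lg-g_0)$ is certified for some constant $C_g$.

The proof is in Appendix C.

*Proof of Theorem 4.1.* Normalize $f_u(o)=\varphi_e^*(o)=0$. This at most doubles $\|f_u\|:=\max_\Omega|f_u|$ and ensures $\zeta_u\le0$.

*Edge constraints.* Let $w=\nabla\operatorname{Ext}\varphi_e^*$ and $R=K'Q-I$. By (3.2),

$$\begin{pmatrix}1&-\lambda w^{\mathsf T}\\-\lambda w&Q\end{pmatrix}\succeq0\quad\text{a.e.}$$

Lemma 4.2(1) and Lemma 3.4(1) show that

$$s_1=1-2\langle v,\nabla T\varphi_e^*\rangle+|v|^2+v^{\mathsf T}Rv$$

is certified. By Lemma 4.2(2), all $\delta\pm R_{ij}$ are certified for some $\delta=O(n^{-2})$. With $\eta=M\delta/2$, so is

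$$s_2=2\eta|v|^2-v^{\mathsf T}Rv=\tfrac14\sum_{i,j}\big[(\delta-R_{ij})(v_i+v_j)^2+(\delta+R_{ij})(v_i-v_j)^2\big].$$

Now substitute $v=J(x)\xi$. The matrix $J^{\mathsf T}J$ is a projection, so $1-|v|^2=|(I-J^{\mathsf T}J)\xi|^2$ on $\Omega\times\mathcal S^{p-1}$. For $\psi_e=T\varphi_e^*/(1+\eta)$ we obtain the certificate

$$2(1+\eta)\big(1-\langle J\xi,\nabla\psi_e\rangle\big)=s_1+s_2+(1+2\eta)(1-|v|^2).$$

*Vertex constraints.* Consider (3.1) with this $\eta$. The first term on the right is certified by Lemma 4.2(1), and $-\eta\zeta_u\ge0$.

Expand $f_u$ in a fixed basis of the restrictions of $\mathbb R_k[x]$ to $\Omega$. Its coefficients are $O(\|f_u\|)$. Lemma 4.2(2), applied to the extensions of the basis functions, certifies $Cn^{-2}\|f_u\|+f_u-Tf_u$. Schmüdgen's theorem, applied to a large constant plus or minus each basis function, certifies $C\|f_u\|+f_u$. Hence, after enlarging $C$,

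$$f_u-\operatorname{Div}_u\psi-\zeta_u+Cn^{-2}\|f_u\|$$

is certified.

All degrees are at most $c_0n$, where $c_0\ge1$ depends only on $\Omega$, $J$ and $k$. Running the construction with $\lfloor n/c_0\rfloor$ in place of $n$ gives a feasible point of $(\text{SDP}^n)$ with the required value. ∎

## 5 Conclusion

The polynomial dual hierarchy converges at rate $1/n$ on every compact connected submanifold, and at rate $1/n^2$ for semiconcave data. For polynomial data on nonsingular algebraic manifolds, passing to the SDP does not change the worst-case exponent. On spheres the bounds are sharp in both degree and dimension, and for radial data the degree needed for a given accuracy per edge is independent of the dimension.

We do not know the best exponent in Theorem 3.5, nor whether a dimension-free bound holds for the SDP.

## A Proof of Theorem 3.9

Both graphs are trees, so (R-P) = (P).

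*Part 1.* We use the classical dimension count from the theory of widths. Put $\vartheta=\theta/e$. The restrictions of $\mathbb R_n[x]$ to $\mathcal S^m$ form a space of dimension

$$D=\binom{n+m}m+\binom{n+m-1}m\le2\vartheta^{-m}.$$

A cap of radius $\vartheta$ has normalized measure at most $\frac12\sin^m\vartheta<\frac12\vartheta^m$. So there are $D+1$ points at mutual distance at least $\vartheta$.

Some nonzero signed measure on these points annihilates $\mathbb R_n[x]$. Its normalized positive and negative parts $\mu_1,\mu_2$ have disjoint supports $Y_1,Y_2$ and satisfy $W_n(\mu_1,\mu_2)=0$.

Let $f_u=\min_{y\in Y_u}\rho(d(\cdot,y))$ for $u=1,2$, where $\rho(0)=0$. By (2.2), $(\text{mR-D}^n)\le0$. By the triangle inequality,

$$\text{(P)}\ge\min\{\rho(s)+\rho(t)+r:\ r,s,t\in[0,\pi],\ r+s+t\ge\vartheta\}.$$

For $\rho(s)=s$ the data are 1-Lipschitz and this minimum is $\vartheta$. For $\rho(s)=1-\cos s$ they are 1-semiconcave and the minimum is $2\rho(\vartheta/2)\ge\theta^2/40$. Finally, $D+1\le4^n$ when $m=n$.

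*Part 2.* Take the edges $(i,i+1)$ for $1\le i\le4$. With $e_1,e_2$ orthonormal, set

$$f_1=-f_5=2\langle e_2,\cdot\rangle,\qquad f_2=-f_3=f_4=1-\langle e_1,\cdot\rangle.$$

We first solve (P). Put $s=d(x_2,x_3)$, $t=d(x_3,x_4)$ and $r=d(x_2,x_4)$. Choose $s'\in[0,s]$ and $t'\in[0,t]$ with $s'+t'=r$. Since

$$1+\cos r-\cos s'-\cos t'=-4\cos\tfrac r2\sin\tfrac{s'}2\sin\tfrac{t'}2\le0,$$

we have

$$|x_2-x_3+x_4|^2=1+2(1+\cos r-\cos s-\cos t)\le1+2(s+t-r).$$

Therefore $f_2(x_2)+f_3(x_3)+f_4(x_4)\ge r-s-t$. Writing $\ell_i=\arcsin\langle e_2,x_i\rangle$ and using $d(x_1,x_5)\ge\ell_5-\ell_1$, we get

$$F(x)\ge(2\sin\ell_1-\ell_1)-(2\sin\ell_5-\ell_5)\ge\tfrac{2\pi}3-2\sqrt3.$$

Let $\gamma(t)=e_1\cos t+e_2\sin t$. For every $|t|\le\pi/3$, equality holds at

$$x(t)=\big(\gamma(-\tfrac\pi3),\ \gamma(\min\{t,0\}),\ \gamma(t),\ \gamma(\max\{t,0\}),\ \gamma(\tfrac\pi3)\big).$$

Now let $\varphi$ be feasible for $(\text{mR-D}^n)$ with $\mathcal D(\varphi)=\text{(P)}-\delta$, and put $z_u=\min(f_u-\operatorname{Div}_u\varphi)$. Let

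$$F_-=f_1(x_1)+d(x_1,x_2)+f_2(x_2)+d(x_2,x_3).$$

The Lipschitz constraints imply

$$F_-+\varphi_{(2,3)}(x_3)\ge z_1+z_2,\qquad F-F_--\varphi_{(2,3)}(x_3)\ge z_3+z_4+z_5.$$

At $x(t)$ the two slacks add up to $\delta$. Moreover, up to a constant, $F_-(x(t))$ equals

$$g(t)=t+1-\cos\min\{t,0\}.$$

So for a suitable constant $c_1$, the trigonometric polynomial $p=c_1-\varphi_{(2,3)}\circ\gamma$ has degree at most $n$ and satisfies $|p-g|\le\delta$ on $[-\pi/3,\pi/3]$. Since $|p'|\le1$, also $|p-g|\le\delta+3|t|$ on $\mathbb R$.

Fix a real Schwartz function $\omega$ with $\omega(0)=1$ and $\int\omega(t)e^{-i\tau t}\,\mathrm dt=0$ for $|\tau|\le1$. Then $\int p(t/n)\omega'''(t)\,\mathrm dt=0$. On the other hand, $g(t)=t+\frac12\min\{t,0\}^2+O(t^4)$, and integration by parts gives

$$\int g(t/n)\omega'''(t)\,\mathrm dt=n^{-2}+O(n^{-4}).$$

By the rapid decay of $\omega'''$, it follows that $n^{-2}\le\delta\|\omega'''\|_{L^1}+O(n^{-4})$, with absolute constants. This proves the claim for large $n$. Since $G_n$ is nonincreasing, it holds for all $n$ after decreasing $c$. ∎

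## B Proof of Lemma 3.4

By dilation we may take $B$ to be the unit ball. Put $\ell=\lceil n/(M+3)\rceil$ and define a polynomial $\kappa$ by

$$\kappa(-1)=0,\qquad\kappa'(\cos\vartheta)=\Big(\frac{\sin(\ell\vartheta/2)}{\sin(\vartheta/2)}\Big)^{2M+6}.$$

Its degree is $(M+3)(\ell-1)+1\le n$. Both $\kappa$ and $\kappa'$ are nonnegative on $[-1,1]$.

Write points of $\mathcal S^M$ or $\mathcal S^{M+2}$ as $(x,t)$ with $x\in B$. Functions on $B$ correspond to functions on the sphere that are invariant under orthogonal transformations of $t$, and zonal convolutions preserve this invariance.

Let $K$ be induced by normalized convolution with $\kappa$ on $\mathcal S^M$. Let $K'$ be induced by normalized convolution with $\kappa'$ on $\mathcal S^{M+2}$. An invariant polynomial is a polynomial in $x$ and $|t|^2=1-|x|^2$, so both ranges lie in $\mathbb R_n[x]$.

*Part 1.* Put $a(x)=\sqrt{1-|x|^2}$. A coordinate of a uniform point of $\mathcal S^2$ is uniform on $[-1,1]$. Hence, with normalizing constants $c,c'>0$,

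$$Kh(x)=c\int_B\sum_\pm\kappa\big(\langle x,z\rangle\pm a(x)a(z)\big)\,h(z)\,\frac{\mathrm dz}{a(z)},$$

$$K'h(x)=c'\int_B\int_{-1}^1\kappa'\big(\langle x,z\rangle+s\,a(x)a(z)\big)\,\mathrm ds\;h(z)\,a(z)\,\mathrm dz.$$

Convolution on $\mathcal S^M$ commutes with the rotation field $t\partial_i-x_i\partial_t$. Applied to a Lipschitz function $h(x)$, this gives

$$a(x)\,\partial_iKh(x)=c\int_B\big[\kappa(\langle x,z\rangle+a(x)a(z))-\kappa(\langle x,z\rangle-a(x)a(z))\big]\partial_ih(z)\,\mathrm dz=\frac c{c'}\,a(x)\,K'\partial_ih(x).$$

This is the claim with $\lambda=c/c'$. The function $Kx_1$ has slope $\lambda$ and is bounded by 1 on $B$, so $\lambda\le1$.

*Part 2.* We have $\kappa'(\cos\vartheta)\le\min\{\ell,\pi/\vartheta\}^{2M+6}$. Also $\kappa'(\cos\vartheta)\ge(2\ell/\pi)^{2M+6}$ for $\vartheta\le1/\ell$. Thus, with constants depending on $M$,

$$\int_0^\pi\kappa'(\cos\vartheta)\sin^{M+1}\vartheta\,\mathrm d\vartheta\gtrsim\ell^{M+4},\qquad\int_0^\pi\kappa'(\cos\vartheta)\,\vartheta^{M+3}\,\mathrm d\vartheta\lesssim\ell^{M+2}.$$

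The same two bounds hold for $\int\kappa(\cos\vartheta)\sin^{M-1}\vartheta\,\mathrm d\vartheta$ and $\int\kappa(\cos\vartheta)\vartheta^{M+1}\,\mathrm d\vartheta$. To see this, insert $\kappa(\cos\vartheta)=\int_\vartheta^\pi\kappa'(\cos\phi)\sin\phi\,\mathrm d\phi$ and apply Fubini's theorem. So under either normalized kernel, $1-\cos\vartheta$ has mean $O(n^{-2})$.

By the Funk–Hecke formula [11], the eigenvalue $\lambda_j$ on spherical harmonics of degree $j$ is the mean of $P_j(\cos\vartheta)$. Here $P_j$ has degree $j$ and $|P_j|\le P_j(1)=1$ on $[-1,1]$. Markov's inequality $|P_j'|\le j^2$ gives $|1-\lambda_j|\le Cj^2n^{-2}$.

On the relevant sphere, let $g^{(j)}$ be the harmonic components of $g$, and let $D_j$ be the dimension of the harmonics of degree $j$. Define the Sobolev norms $\|g\|_s^2=\sum_j(1+j)^{2s}\|g^{(j)}\|_{L^2}^2$, which are finite for smooth $g$. For $s=M+2$, the eigenvalue bound and the Cauchy–Schwarz inequality give

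$$\|Lg-g\|_s\le Cn^{-2}\|g\|_{s+2},\qquad\sum_j\sqrt{D_j}\,\|g^{(j)}\|_{L^2}\le C\|g\|_s.\tag{B.1}$$

By the addition theorem, $|g^{(j)}|\le\sqrt{D_j}\|g^{(j)}\|_{L^2}$. Applying this and the second bound to $Lg-g$ proves part 2. ∎

## C Proof of Lemma 4.2

Again take $B$ to be the unit ball. It suffices to find SOS representations of degree $O(n)$ on the sphere that defines $L$, for the following reason.

Suppose that a polynomial independent of $t$ equals $\sum_iq_i^2$ on that sphere. Restrict $t$ to one coordinate axis and write $q_i=a_i+tb_i$ modulo $t^2=1-|x|^2$. Averaging over $\pm t$ gives $\sum_ia_i^2+(1-|x|^2)\sum_ib_i^2$. By Schmüdgen's theorem, $1-|x|^2$ is a sum of squares of fixed degree on $\Omega$, so the polynomial is certified.

*Part 1.* By the Markov–Lukács theorem, the kernel of $L$ has the form $\sigma_0(\tau)+(1-\tau^2)\sigma_1(\tau)$, with sums of squares $\sigma_0,\sigma_1$ of degree $O(n)$. For unit vectors $X,Y$ we have $1-\langle X,Y\rangle^2=|X-\langle X,Y\rangle Y|^2$.

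So for almost every $Y$, the kernel at $\langle X,Y\rangle$ times $v^{\mathsf T}H(Y)v$ is a sum of squares in $(X,v)$. Its Gram matrix is bounded and measurable in $Y$. Integrating these positive semidefinite matrices proves the claim.

*Part 2.* By the rank condition, near each point of $\Omega$ some $M-m$ of the $h_i$ are coordinates that cut out $\Omega$. Near every other point some $h_i$ is nonzero. Hadamard's lemma and a partition of unity therefore give $g=g_0+\sum_{i=1}^lh_ig_i$ with smooth $g_i$.

On $\Omega$, the function $Lg-g_0$ equals the polynomial

$$q=(Lg_0-g_0)+\sum_{i=1}^l\big(L(h_ig_i)-h_iLg_i\big),$$

which has degree $O(n)$. The $i$-th summand is $(L-I)(h_ig_i)-h_i(L-I)g_i$, and multiplication by $h_i$ is bounded on Sobolev spaces. So (B.1) gives $\sum_j\sqrt{D_j}\|q^{(j)}\|_{L^2}=O(n^{-2})$.

Finally, let $Y_1$ be a spherical harmonic of degree $j$ and norm 1, and complete it to an orthonormal basis $Y_1,\dots,Y_{D_j}$. The addition theorem $\sum_iY_i^2=D_j$ yields

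$$2\sqrt{D_j}\,\big(\sqrt{D_j}\pm Y_1\big)=\big(\sqrt{D_j}\pm Y_1\big)^2+\sum_{i\ge2}Y_i^2.$$

Apply this to each nonzero component of $q$, after normalization, and sum. This shows that $C_gn^{-2}\pm q$ is a sum of squares of degree $O(n)$ on the sphere. ∎
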